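\documentclass{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hth}{\widehat\theta}

\title{Logistic Regression in Proportional Dimension:\\
Root-$n$ Estimation without Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every coefficient of a logistic or probit model can be estimated
at the rate $n^{-1/2}$ from $n$ examples, even when the number of features $d$
is a small constant fraction of $n$. The features may follow any unknown
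sub-Gaussian distribution, and no sparsity is assumed. The estimator runs in
polynomial time, and its error approaches the Cram\'er--Rao bound as
$d/n\to0$. No estimator attains the rate when $d/n\to\infty$. The upper bound
follows from a theorem on general analytic estimating equations, which we prove
by comparing a $U$-statistic of logarithmic order with a complex Gaussian
perturbation of the population equation.
\end{abstract}

\section{Introduction}
Linear classifiers are often trained in order to learn a single number, such as
the effect of one feature or the score of one test point. In a \emph{binary
regression model}, we observe $n$ independent copies of a pair
$(x,y)\in\R^d\times\{0,1\}$ with
\begin{equation}\label{model}
\Pr[y=1\mid x]=F(x^\top\theta^*).\tag{Model}
\end{equation}
The link $F$ is $1/(1+e^{-u})$ in logistic regression and the standard normal
distribution function $\Phi$ in probit regression. The distribution of $x$ is
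unknown.

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a
matrix. For $\kappa\ge2$, let $\cP(\kappa)$ be the class of distributions that
satisfy \eqref{model} and
\[
|\theta^*|\le\kappa,\qquad \E[xx^\top]\succeq I/\kappa,\qquad
\E\exp\big((v^\top x)^2/\kappa^2\big)\le2\ \text{ for all unit }v\in\R^d.
\]
The features need not be centered, independent or continuous. We ask how large
$d$ can be if an estimator $\hth$ is to satisfy, uniformly over $\cP(\kappa)$,
\begin{equation}\label{goal}
\E\big(a^\top(\hth-\theta^*)\big)^2=O(1/n)\quad\text{for every unit }a\in\R^d.
\tag{Root-$n$}
\end{equation}
The benchmark is the Cram\'er--Rao bound $\sigma_a^2/n$, where
\[
\sigma_a^2:=a^\top\cI^{-1}a,\qquad
\cI:=\E\Big[\tfrac{(F')^2}{F(1-F)}(x^\top\theta^*)\,xx^\top\Big].
\]

The obstacle is bias. The maximum likelihood estimator can have bias of order
$d/n$ in a fixed direction, which exceeds $n^{-1/2}$ once $d\gg\sqrt n$. In the
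\emph{proportional regime} $d\asymp n$, this bias is a constant that depends on
the distribution of the features. It has to be removed to accuracy $n^{-1/2}$,
although even the covariance of the features can be estimated only to constant
accuracy.

\subsection{Prior work}
The classical theory of likelihood methods in growing dimension gives
asymptotic normality when $d^2/n\to0$, up to logarithms \cite{Por88,HS00}. Two
lines of work go further.

The first treats the proportional regime for special feature distributions. Sur
and Cand\`es \cite{SC19} determined the bias of logistic regression for
independent Gaussian features, and Zhao, Sur and Cand\`es \cite{ZSC22} allowed
an arbitrary covariance. Bellec \cite{Bel22} gave data-driven corrections, again
for Gaussian features. Chen, Liu and Mukherjee \cite{CLM24} obtained root-$n$
estimators by the method of moments. They work with Gaussian features, and give
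extensions under additional universality assumptions. These results use the fact
that a few scalars describe the bias. No such description is available for
$\cP(\kappa)$.

The second line allows general distributions and corrects the bias order by
order. Lin, Su, Mou, Ding and Wainwright \cite{LSMDW24} showed that the
jackknife moves the limit for estimating equations from $d\approx n^{1/2}$ to
$d\approx n^{2/3}$. Chang, Kuchibhotla and Rinaldo \cite{CKR23} reached the same
exponent for misspecified least squares. Higher-order corrections
\cite{RLTV08,Kol22,KL23} handle sufficiently smooth functionals when
$d\le n^\alpha$ for a fixed $\alpha<1$. For functionals of an inverse covariance
matrix, corrections of growing order reach $d=n/\mathrm{polylog}\,n$
\cite{LMNR17,CK26}. Kong and Valiant \cite{KV18} combine polynomial
approximation with $U$-statistics to estimate the explained variance even for
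$d>n$, at slower rates.

There is a common reason why the second line stops short of $d\asymp n$. A
correction of order $k$ leaves a bias of about $(d/n)^{k/2}$, so the
proportional regime requires $k\asymp\log n$. The usual bounds on the variance
of the $k$th correction, by sample splitting or by treating permutations
separately, are of order $k!\,d^{k-1}/n^k$ or larger. For $d\asymp n$ and
$k\asymp\log n$, this is superpolynomial in $n$.

\subsection{Our contributions}
We show that the largest dimension compatible with \eqref{goal} is of order $n$.
For every $\eta>0$ there are a constant $c=c(\kappa,\eta)>0$ and a
polynomial-time estimator such that
\[
\E\big(a^\top(\hth-\theta^*)\big)^2\le(1+\eta)^2\,\frac{\sigma_a^2}{n}
\qquad\text{whenever } d\le cn,
\]
for all distributions in $\cP(\kappa)$ and all unit $a$
(Theorems~\ref{thm:binary} and~\ref{thm:time}). When $d=o(n)$, we obtain
asymptotic normality with the optimal variance. Conversely, every estimator has
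worst-case mean squared error $\Omega(\min\{1,d/n^2\})$ for the first
coefficient (Theorem~\ref{thm:lower}). To our knowledge, no estimator was known
to satisfy \eqref{goal} on $\cP(\kappa)$ at any constant ratio $d/n$.

The upper bound comes from a general result on estimating equations
(Theorem~\ref{thm:main}). It assumes analyticity, strong monotonicity in the
population, and bounded second moments in every direction. It also applies to
misspecified least squares with $d\le cn$, under fourth moment assumptions
(Corollary~\ref{cor:ls}).

Our main step replaces the factor $k!\,d^{k-1}$ by $C^k(d+k)^{k-1}$. The variance
of a $U$-statistic can be expressed exactly through a polynomial evaluated at a
complex Gaussian perturbation of the population equation. The perturbation is
uniformly of size $\sqrt{d/n}$, and our polynomial is bounded on a ball of
constant radius. Cauchy's estimate then bounds the contribution of all $k!$
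permutations at once.

We rely on several known ideas. The correspondence between $U$-statistics and
Gaussian polynomials is classical \cite{Hoe48,DM83}, and its holomorphic form
goes back to Bargmann \cite{Bar61}. Stefanski \cite{Ste89} used imaginary noise
for unbiased estimation. We construct the polynomial by Barvinok's interpolation
method \cite{Bar16}. We evaluate it by color coding \cite{AYZ95}, which Hopkins
and Steurer \cite{HS17} applied to statistics of logarithmic degree.

{\bf Paper outline.} Section~\ref{sec:poly} defines the estimator, and
Section~\ref{sec:gauss} gives a formula for its variance.
Section~\ref{sec:main} proves the general error bound. Section~\ref{sec:binary}
contains the upper and lower bounds for binary regression, and
Section~\ref{sec:alg} gives the algorithm.

\section{Estimators based on polynomial approximation}\label{sec:poly}

Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z$. We estimate
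a zero of $G(\theta):=\E\,\psi(\theta,Z)$, where $\psi$ is a known function, for
example the gradient of a loss. Fix known parameters $R,K\ge1$ and
$r,\gamma\in(0,1]$. Let $B\subseteq\R^d$ be the closed ball of radius $R$ about
the origin, and let $\Omega_s\subseteq\CC^d$ be the convex set of points at
distance less than $s$ from $B$. We make three assumptions.
\begin{itemize}
\item[(A1)] For each $z$, the map $\psi(\cdot,z):\Omega_{4r}\to\CC^d$ is
holomorphic and is real at real points. It is measurable in $z$.
\item[(A2)] $\E|v^\top\psi(\theta,Z)|^2\le K^2$ for all $\theta\in\Omega_{4r}$
and all unit $v\in\CC^d$.
\item[(A3)] $G(\theta^*)=0$ for some $\theta^*\in\R^d$ with $|\theta^*|<R$, and
$v^\top DG(\theta)v\ge\gamma|v|^2$ for all $\theta\in B$ and $v\in\R^d$.
\end{itemize}
Outside Section~\ref{sec:binary}, the letters $c$ and $C$ denote positive
constants that depend only on $R,K,r,\gamma$ and may change from line to line.
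For a map $H$ on $\Omega_{2r}$, let $\|H\|:=\sup_{\Omega_{2r}}|H|$.

By (A2) and Cauchy's integral formula, the suprema of $\psi(\cdot,Z)$ and of its
derivatives over compact subsets of $\Omega_{4r}$ are square integrable. Hence
$\E[\psi(\theta,Z)f(Z)]$ is holomorphic for every square integrable $f$, and we
may differentiate under the expectation. We will often use Cauchy's estimate: if
a holomorphic map is bounded by $b$ on a ball of radius $s$, then its derivative
at the center has norm at most $b/s$. Since $|G|\le K$ on $\Omega_{4r}$, two
applications show that $DG$ is $K/(2r^2)$-Lipschitz on $\Omega_r$.

{\bf The polynomial.} We follow the zero of $(1-\tau)\theta+\tau G(\theta)$ from
$\tau=0$ to $\tau=1$. A change of variable makes the Taylor series of this path
converge. Set
\[
\Lambda:=R+K+4,\qquad \rho:=\frac{\gamma r^2}{2K},\qquad
\eps:=\frac{\gamma\rho}{8\Lambda},\qquad \alpha:=\frac\eps2,
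\]
and, as in \cite[Section 2.2]{Bar16}, let
\[
\phi(s):=-\alpha\log\big(1-(1-e^{-1/\alpha})s\big),\qquad
\beta:=\frac{1-e^{-1-1/\alpha}}{1-e^{-1/\alpha}}>1 .
\]
Then $\phi(0)=0$ and $\phi(1)=1$. For $|s|\le\beta$, the argument of the
logarithm has positive real part and modulus in $[e^{-1-1/\alpha},2]$. Therefore
$\operatorname{Re}\phi(s)\in[-\alpha,1+\alpha]$ and
$|\operatorname{Im}\phi(s)|\le\pi\alpha/2$. In particular, $\phi(s)$ is at
distance less than $\eps$ from $[0,1]$.

Let $H$ be a holomorphic map from a neighborhood of $0\in\CC^d$ to $\CC^d$. Its
\emph{jet} is the finite vector of its Taylor coefficients at $0$ of order less
than $N$. Define a formal series $\vartheta(s)=\sum_{k\ge1}c_k(H)s^k$ by
\begin{equation}\label{series}
\vartheta=\phi(s)\big(\vartheta-H(\vartheta)\big).\tag{Series}
\end{equation}
As $\phi(0)=0$, this equation determines $c_k$ from $c_1,\dots,c_{k-1}$. By
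induction, for $k\le N$ the vector $c_k(H)$ is a polynomial of degree at most $k$
in the jet of $H$, with real coefficients. We let
\[
p_N(H):=c_1(H)+\dots+c_N(H).
\]
This polynomial does not depend on the distribution of $Z$. When a map is the
argument of a polynomial, we identify it with its jet.

\begin{lemma}\label{lem:approx}
To each holomorphic $H:\Omega_{2r}\to\CC^d$ with $\|H-G\|\le\eps$, one can assign
a zero $T(H)$ of $H$ such that
\[
|T(H)|\le R+1\qquad\text{and}\qquad|p_N(H)-T(H)|\le C\beta^{-N}.
\]
Moreover, $T(G)=\theta^*$, and for every bounded holomorphic $\Xi$ the map
$\lambda\mapsto T(G+\lambda\Xi)$ is holomorphic on
$\{\lambda\in\CC:|\lambda|\,\|\Xi\|<\eps\}$.
\end{lemma}
\begin{proof}
Write $H_\tau(\theta):=(1-\tau)\theta+\tau H(\theta)$, and define $G_\tau$ in the
same way. We first find a real zero $\theta_t$ of $G_t$ for each $t\in[0,1]$.
Let $\theta_1:=\theta^*$. For $t<1$, Brouwer's theorem gives a point
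$\theta_t\in B$ that equals the projection of $\theta_t-G_t(\theta_t)$ onto $B$.
Thus $G_t(\theta_t)^\top(\theta^*-\theta_t)\ge0$. By (A3), we have
$G(\theta_t)^\top(\theta^*-\theta_t)\le0$, and so
$\theta_t^\top(\theta^*-\theta_t)\ge0$. It follows that
$|\theta_t|\le|\theta^*|<R$. Hence $\theta_t$ is an interior point, and
$G_t(\theta_t)=0$.

The symmetric part of $DG_t$ is at least $\gamma I$ on $B$. Consequently
$J_t:=DG_t(\theta_t)$ satisfies $|J_t^{-1}|\le1/\gamma$, and
\begin{equation}\label{eq:lip}
\gamma|\theta_t-\theta_{t'}|\le|G_t(\theta_{t'})|
=|G_t(\theta_{t'})-G_{t'}(\theta_{t'})|\le\Lambda|t-t'|.
\end{equation}

Now let $\tau\in\CC$ with $|\tau-t|<\eps$. Since
$H_\tau(\theta)-G_t(\theta)=(\tau-t)(G(\theta)-\theta)+\tau(H-G)(\theta)$, we have
$\|H_\tau-G_t\|\le\Lambda\eps$. Consider the map
$\theta\mapsto\theta-J_t^{-1}H_\tau(\theta)$ on the closed complex ball of radius
$\rho\le r/2$ about $\theta_t$. Its derivative has norm at most
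\[
\frac1\gamma\Big(\frac{K\rho}{2r^2}+\frac{\Lambda\eps}{r}\Big)\le\frac12,
\]
and it moves the center by at most $\Lambda\eps/\gamma=\rho/8$. So $H_\tau$ has
exactly one zero in this ball, and this zero is within $\rho/4$ of $\theta_t$.
The zero is the uniform limit of the iterates started at $\theta_t$. It is
therefore holomorphic in $\tau$, and also in $\lambda$ when $H=G+\lambda\Xi$.

If $\tau$ is within $\eps$ of both $t$ and $t'$, then
$|\theta_t-\theta_{t'}|\le\rho/4$ by \eqref{eq:lip}, and the two zeros coincide by
uniqueness. We obtain a single holomorphic function $\Theta_H(\tau)$ on the
$\eps$-neighborhood of $[0,1]$, with $|\Theta_H|\le R+1$ and $\Theta_H(0)=0$. Let
$T(H):=\Theta_H(1)$. Uniqueness also gives $T(G)=\theta^*$.

The function $\Theta_H(\phi(s))$ is holomorphic for $|s|\le\beta$, vanishes at
$0$, and satisfies \eqref{series}. Its Taylor coefficients are therefore the
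$c_k(H)$, and Cauchy's formula gives $|c_k(H)|\le(R+1)\beta^{-k}$. Its value at
$s=1$ is $T(H)$, and summing over $k>N$ completes the proof.
\end{proof}

{\bf The estimator.} Let $Y$ and $Y_i$ be the jets of $\psi(\cdot,Z)$ and
$\psi(\cdot,Z_i)$. They are real and square integrable, and $\E Y$ is the jet of
$G$. A polynomial of degree at most $N\le n$ on jets can be written as
$p(y)=\sum_kA_k(y,\dots,y)$, with $A_k$ symmetric and $k$-linear. Its
\emph{$U$-statistic} is
\[
U[p]:=\sum_{k=0}^N\frac1{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}
A_k(Y_{i_1},\dots,Y_{i_k}),\qquad (n)_k:=n(n-1)\cdots(n-k+1).
\]
Our estimator is
\begin{equation}\label{est}
\hth:=U[p_N],\qquad N:=\lceil2\log n/\log\beta\rceil.\tag{Estimator}
\end{equation}
We always have $1\le d\le cn$, so $n$ is large when $c$ is small. We may thus
assume $n\ge N^2$, which gives $(n)_k\ge n^k/2$ for all $k\le N$.

\section{Variance formulas based on complex Gaussians}\label{sec:gauss}

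This section describes the fluctuations of $U[p]$ through a finite-dimensional
Gaussian perturbation of $G$. It uses only (A1) and (A2).

{\bf The perturbation.} Let $\xi=(\xi_1,\dots,\xi_M)$ be a finite orthonormal
system of real, mean-zero functions of $Z$ whose span contains the coordinates of
$Y-\E Y$. For $w\in\CC^M$, define
\[
\Xi_w(\theta):=\E\big[\psi(\theta,Z)\,w^\top\xi(Z)\big].
\]
This is linear in $w$. By (A2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:xi}
|\Xi_w(\theta)|\le K|w|\qquad\text{for all }\theta\in\Omega_{4r}.
\end{equation}
Let $y_j:=\E[Y\xi_j(Z)]$. Then $Y=\E Y+\sum_j\xi_j(Z)y_j$ almost surely, and the
jet of $G+\Xi_w$ is $\E Y+\sum_jw_jy_j$. Let $g\in\CC^M$ be a standard complex
Gaussian vector, so that the real and imaginary parts of its coordinates are
independent $N(0,1/2)$ variables. The monomials $g^\nu$ are orthogonal, and
$\E|g^\nu|^2=\nu!$ for every multi-index $\nu$.

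The next lemma is Hoeffding's decomposition \cite{Hoe48} written in these
coordinates. It is an identity, and involves no Gaussian approximation.

\begin{lemma}\label{lem:transfer}
Let $p$ be a real polynomial of degree at most $N$ on jets. Let $q_k$ be the
homogeneous part of degree $k$ of $q(w):=p(G+\Xi_w)$. Then
$U[p]=p(G)+U_1+\dots+U_N$, where the $U_k$ are uncorrelated, have mean zero, and
satisfy
\[
U_1=q_1\Big(\frac1n\sum_{i=1}^n\xi(Z_i)\Big),\qquad
\E\,U_k^2=\frac{\E|q_k(g)|^2}{(n)_k}.
\]
In particular, $\E\,U[p]^2\le2\,\E|q(g/\sqrt n)|^2$.
\end{lemma}
\begin{proof}
Let $\mu:=\E Y$, and write $p(y)=\sum_kB_k(y-\mu,\dots,y-\mu)$ with $B_k$
symmetric and $k$-linear. Expanding multilinearly shows that the $U$-statistic of
the $k$th summand is
\[
U_k:=\frac1{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}
B_k(Y_{i_1}-\mu,\dots,Y_{i_k}-\mu).
\]
Two terms with different index sets are orthogonal, because some centered
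variable occurs in only one of them. Each term has second moment
$S_k:=\sum_{j_1,\dots,j_k}B_k(y_{j_1},\dots,y_{j_k})^2$, and each index set gives
$k!$ equal terms. Hence $\E\,U_k^2=k!\,S_k/(n)_k$.

On the other hand,
$q_k(w)=\sum_{j_1,\dots,j_k}B_k(y_{j_1},\dots,y_{j_k})w_{j_1}\cdots w_{j_k}$. The
monomial $w^\nu$ arises from $k!/\nu!$ tuples with equal coefficients, which
gives $\E|q_k(g)|^2=k!\,S_k$. The last assertion follows because the $q_k(g)$ are
orthogonal and $(n)_k\ge n^k/2$.
\end{proof}

{\bf The size of the perturbation.} Although $M$ can be very large, the norm of
$\Xi_g$ is governed by $d$.

\begin{lemma}\label{lem:sup}
For every integer $k\ge1$, we have $\E\|\Xi_g\|^{2k}\le\big(C(d+k)\big)^k$.
\end{lemma}
\begin{proof}
The norm $\|\Xi_g\|$ is the supremum of the centered Gaussian process
$\operatorname{Re}\,v^\top\Xi_g(\theta)$ over $\theta\in\Omega_{2r}$ and unit
$v\in\CC^d$. By \eqref{eq:xi} and Cauchy's estimate, for all $w$,
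\[
|v^\top\Xi_w(\theta)-v'^\top\Xi_w(\theta')|
\le\Big(K|v-v'|+\frac K{2r}|\theta-\theta'|\Big)|w|.
\]
So the standard deviation of an increment is at most $C$ times the Euclidean
distance between its indices. The index set lies in a ball of radius $R+3$ in
$\R^{4d}$, and Dudley's entropy bound \cite[Section 8.1]{Ver18} gives
$\E\|\Xi_g\|\le C\sqrt d$. By \eqref{eq:xi}, the function $w\mapsto\|\Xi_w\|$ is
$K$-Lipschitz. Gaussian concentration \cite[Section 5.2]{Ver18} now yields
$(\E\|\Xi_g\|^{2k})^{1/(2k)}\le C\sqrt d+C\sqrt k$.
\end{proof}

\section{Error bounds in the proportional regime}\label{sec:main}

It remains to bound the Gaussian moments in Lemma~\ref{lem:transfer}. The
following lemma does this for every polynomial that is bounded on small
perturbations, with no factor $k!$.

\begin{lemma}\label{lem:key}
Let $q$ be a polynomial on $\CC^M$ such that $|q(w)|\le1$ whenever
$\|\Xi_w\|\le\eps$. Then its homogeneous parts satisfy
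\[
\E|q_k(g)|^2\le C^k(d+k)^{k-1}\qquad\text{for all }k\ge2.
\]
\end{lemma}

We postpone the proof to the end of the section, and first deduce our general
result. Let
\[
J:=DG(\theta^*),\qquad L:=-\frac1n\sum_{i=1}^nJ^{-1}\psi(\theta^*,Z_i).
\]
Thus $L$ is the linear term of the classical fixed-dimension theory. It has mean
zero, and $\E(a^\top L)^2\le K^2/(\gamma^2n)$ for every unit $a$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $d\le cn$. Then $\hth$ from \eqref{est} satisfies
$|\E\hth-\theta^*|\le C/n^2$, and for every unit $a\in\R^d$,
\[
\E\big(a^\top(\hth-\theta^*-L)\big)^2\le\frac{Cd}{n^2}
\qquad\text{and}\qquad
\E\big(a^\top(\hth-\theta^*)\big)^2\le\E(a^\top L)^2+\frac{Cd}{n^2}.
\]
\end{theorem}
\begin{proof}
Choose $\xi$ so that its span also contains the coordinates of
$\psi(\theta^*,Z)$, which have mean zero. Then
$\psi(\theta^*,Z)=\Xi_{\xi(Z)}(\theta^*)$ almost surely. We apply
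Lemma~\ref{lem:transfer} to $p:=a^\top p_N$ and treat the terms by order. Recall
that $\beta^{-N}\le n^{-2}$.

\noindent{\bf Order zero.} We have $\E\hth=p_N(G)$, and
$|p_N(G)-\theta^*|\le C/n^2$ by Lemma~\ref{lem:approx}.

\noindent{\bf Order one.} Fix a unit $w\in\CC^M$. By Lemma~\ref{lem:approx} and
\eqref{eq:xi}, the function
\[
\lambda\mapsto q(\lambda w)-a^\top T(G+\lambda\Xi_w)
\]
is holomorphic and bounded by $C/n^2$ for $|\lambda|<\eps/K$. Since
$T(G+\lambda\Xi_w)$ is a zero of $G+\lambda\Xi_w$, its derivative at $\lambda=0$
is $-J^{-1}\Xi_w(\theta^*)$. By Cauchy's estimate, the linear form
\[
\ell(w):=q_1(w)+a^\top J^{-1}\Xi_w(\theta^*)
\]
has norm at most $C/n^2$. As $U_1-a^\top L=\ell\big(\frac1n\sum_i\xi(Z_i)\big)$
and $\xi$ is orthonormal, we get $\E(U_1-a^\top L)^2\le C/n^5$. In particular,
$\E\,U_1^2\le\E(a^\top L)^2+C/n^3$.

\noindent{\bf Higher orders.} By Lemma~\ref{lem:approx}, we have $|q(w)|\le C$
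whenever $\|\Xi_w\|\le\eps$. Lemmas~\ref{lem:transfer} and~\ref{lem:key} give a
constant $C_1$ such that
\[
\E\,U_k^2\le\frac{C_1}n\Big(\frac{C_1(d+k)}n\Big)^{k-1}
\qquad\text{for }2\le k\le N.
\]
Choose $c$ so small that $C_1(d+N)/n\le1/2$. This is possible because
$N\le C\log n$ and $n\ge1/c$. Then
\[
\sum_{k=2}^N\E\,U_k^2\le\frac{C_1^2}{n^2}\sum_{k\ge2}\frac{d+k}{2^{k-2}}
\le\frac{Cd}{n^2}.
\]
Both inequalities follow, since the $U_k$ are centered and uncorrelated.
\end{proof}

\begin{corollary}\label{cor:ls}
Let $(x,y)\in\R^d\times\R$ satisfy $\Sigma:=\E[xx^\top]\succeq I/\kappa$,
$\E y^4\le\kappa^4$, and $\E(v^\top x)^4\le\kappa^4$ for all unit $v\in\R^d$.
Then Theorem~\ref{thm:main} applies to the least squares parameter
$\theta^*=\Sigma^{-1}\E[xy]$, with constants that depend only on $\kappa$.
\end{corollary}
\begin{proof}
Take $\psi(\theta,(x,y)):=x(x^\top\theta-y)$, $r:=1$, $\gamma:=1/\kappa$ and
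$R:=\kappa^3+1$. Assumptions (A1) and (A3) are immediate, and (A2) follows from
the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $s>\|\Xi_w\|$. The polynomial $\lambda\mapsto q(\lambda w)$ is bounded by $1$
for $|\lambda|\le\eps/s$, and its $k$th coefficient is $q_k(w)$. Applying Cauchy's
formula and letting $s$ decrease to $\|\Xi_w\|$, we obtain
\begin{equation}\label{eq:hom}
|q_k(w)|\le\big(\|\Xi_w\|/\eps\big)^k\qquad\text{for all }w\in\CC^M.
\end{equation}
Used directly, this would give the exponent $k$ in place of $k-1$. To save one
power, we pass to the gradient. Let $u\in\CC^M$ be a unit vector, and again let
$s>\|\Xi_w\|$. For $|\lambda|\le s/K$, we have $\|\Xi_{w+\lambda u}\|\le2s$ by
\eqref{eq:xi}. By \eqref{eq:hom} and Cauchy's estimate, the derivative of $q_k$ at
$w$ in the direction $u$ has modulus at most $(K/s)(2s/\eps)^k$. Hence
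\[
|\nabla q_k(w)|\le K(2/\eps)^k\,\|\Xi_w\|^{k-1}.
\]
Write $q_k(w)=\sum_{|\nu|=k}b_\nu w^\nu$. By the orthogonality of monomials,
\[
\E|\nabla q_k(g)|^2=\sum_{|\nu|=k}|b_\nu|^2\sum_j\nu_j\,\nu!=k\,\E|q_k(g)|^2 .
\]
Therefore $\E|q_k(g)|^2\le K^2(2/\eps)^{2k}\,\E\|\Xi_g\|^{2(k-1)}$, and
Lemma~\ref{lem:sup} finishes the proof.
\end{proof}

\section{Tight dimension bounds for logistic and probit regression}
\label{sec:binary}

We return to \eqref{model}, with either link. In this section, constants depend
only on $\kappa$ unless we indicate otherwise.

{\bf The upper bound.} Let $h_0(u,y)$ be the derivative in $u$ of the loss
$-y\log F(u)-(1-y)\log(1-F(u))$, and let
\[
L_0:=-\frac1n\sum_{i=1}^n\cI^{-1}x_i\,h_0(x_i^\top\theta^*,y_i).
\]
Then $\E(a^\top L_0)^2=\sigma_a^2/n$. The function $h_0$ has complex poles, so
Theorem~\ref{thm:main} does not apply to the likelihood equation. We replace
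$h_0$ by a nearby entire function whose population equation has exactly the same
solution.

\begin{theorem}\label{thm:binary}
For every $\kappa\ge2$ and $\eta>0$, there are $c=c(\kappa,\eta)>0$ and an
estimator $\hth$ with the following property. If $d\le cn$, then for every
distribution in $\cP(\kappa)$ and every unit $a\in\R^d$,
\[
\E\big(a^\top(\hth-\theta^*-L_0)\big)^2\le\eta^2\frac{\sigma_a^2}n
\qquad\text{and}\qquad
\E\big(a^\top(\hth-\theta^*)\big)^2\le(1+\eta)^2\frac{\sigma_a^2}n .
\]
\end{theorem}
\begin{proof}
We factor $h_0(u,y)=W_0(u)\,m(u,y)$ as follows:
\begin{align*}
\text{logistic:}&& W_0(u)&=\frac1{2\cosh(u/2)}, &
m(u,y)&=(1-y)e^{u/2}-ye^{-u/2};\\
\text{probit:}&& W_0(u)&=\frac{\Phi'(u)}{\Phi(u)}+\frac{\Phi'(u)}{1-\Phi(u)}, &
m(u,y)&=\Phi(u)-y.
\end{align*}
In both cases $m(\cdot,y)$ is entire, and $\E[m(x^\top\theta^*,y)\mid x]=0$. For
real $u$ and $t$, we have $|m(u+\mathrm it,y)|\le Ce^{|u|+t^2}$ and
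$|\partial_um(u,y)|\le Ce^{|u|}$. On the real line, $W_0'$ is continuous and has
finite limits at $\pm\infty$. For the probit link, this is a standard property of
the inverse Mills ratio. Thus $W_0'$ is bounded and uniformly continuous.

For $b\in(0,1]$, let $W_b$ be the convolution of $W_0$ with the $N(0,b^2)$
density. This function is entire, and
$|W_b(u+\mathrm it)|\le C(1+|u|)e^{t^2/(2b^2)}$. As $b\to0$, we have $W_b\to W_0$
and $W_b'\to W_0'$ uniformly on $\R$. So $h_b:=W_b\,m$ satisfies
\begin{align}
|h_b(u+\mathrm it,y)|&\le Ce^{2|u|+2t^2/b^2},\label{eq:growth}\\
|(h_b-h_0)(u,y)|+|\partial_u(h_b-h_0)(u,y)|&\le\delta_b\,e^{|u|},\label{eq:close}
\end{align}
where $\delta_b\to0$ as $b\to0$. For $b\ge0$, let
$\psi_b(\theta,(x,y)):=x\,h_b(x^\top\theta,y)$, and let $G_b$ be its expectation.
We verify the assumptions for $b>0$, with $R:=2\kappa$ and $r:=b/(16\kappa)$.

Assumption (A1) is clear. For (A2), let $\theta\in\Omega_{4r}$ and write
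$x^\top\theta=u+\mathrm it$. We have $|\operatorname{Re}\theta|\le R+1$ and
$|\operatorname{Im}\theta|\le b/(4\kappa)$. The sub-Gaussian condition gives
$\E e^{16|u|}\le C$ and $\E e^{16t^2/b^2}\le2$. By \eqref{eq:growth}, we get
$\E|h_b(x^\top\theta,y)|^4\le C$. Together with $\E|v^\top x|^4\le C$, this proves
(A2).

We turn to (A3). The conditional mean of $m$ vanishes at $\theta^*$, so
$G_b(\theta^*)=0$. For a large constant $u_0$, all $\theta\in B$ and all real unit
vectors $v$, the sub-Gaussian condition gives
\[
\E\big[(v^\top x)^2\,\mathbf 1\{|x^\top\theta|\le u_0\}\big]\ge\frac1{2\kappa}.
\]
For both links, $\partial_uh_0$ is positive, continuous and bounded. Hence
$2\gamma I\preceq DG_0\preceq CI$ on $B$, for some
$\gamma=\gamma(\kappa)\in(0,1]$. By \eqref{eq:close}, we have
$|DG_b-DG_0|\le C\delta_b$ on $B$. So (A3) holds for all small $b$.

Let $L_b$ be the linear term of Theorem~\ref{thm:main} for $\psi_b$. Since
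$DG_0(\theta^*)=\cI$, we have $|DG_b(\theta^*)^{-1}-\cI^{-1}|\le C\delta_b$. The
vector $L_b-L_0$ is an average of independent centered terms, and \eqref{eq:close}
gives $\E(a^\top(L_b-L_0))^2\le C\delta_b^2/n$. By Theorem~\ref{thm:main}, when
$d\le c(\kappa,b)\,n$, the estimator built from $\psi_b$ satisfies
\[
\E\big(a^\top(\hth-\theta^*-L_0)\big)^2
\le\frac{C\delta_b^2}n+\frac{C(\kappa,b)\,d}{n^2}.
\]
Also $\sigma_a^2\ge1/C$, because $\cI\preceq CI$. Choosing first $b$ and then $c$
small proves the first inequality. The second follows from the triangle
inequality in $L^2$.
\end{proof}

{\bf Asymptotic normality.} Suppose that $d/n\to0$. We can then let $\eta\to0$ so
slowly that $d\le c(\kappa,\eta)n$ for all large $n$. The summands of $a^\top L_0$
have bounded fourth moments, and their variance $\sigma_a^2$ is bounded below. By
Lyapunov's theorem, $\sqrt n\,a^\top(\hth-\theta^*)/\sigma_a$ converges to
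$N(0,1)$ along every sequence of unit vectors and of distributions in
$\cP(\kappa)$.

{\bf The lower bound.} To show that the order of $d$ cannot be improved, we hide
one random direction in both the covariance and the parameter. Priors of this
kind were used by Robins, Tchetgen Tchetgen, Li and van der Vaart \cite{RTLV09},
and by Cai and Guo \cite{CG17} for linear regression.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for both links, all $d\ge2$, all
$n$, and every estimator $\hth$,
\[
\sup_{\cP(2)}\ \E(\hth_1-\theta_1^*)^2\ge c\min\{1,d/n^2\}.
\]
In particular, \eqref{goal} is impossible if $d/n\to\infty$.
\end{theorem}
\begin{proof}
Under $P_0$, let $x\sim N(0,I)$ and $\theta^*=0$. Fix $\delta\in(0,1/4]$. For a
unit vector $v\perp e_1$, define $P_v$ by
\[
x\sim N(0,\Sigma_v),\qquad \Sigma_v:=I+\delta(e_1v^\top+ve_1^\top),\qquad
\theta^*=\theta_v:=\delta(v-\delta e_1).
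\]
These distributions belong to $\cP(2)$, and the first coordinate of $\theta_v$ is
$-\delta^2$. Since $e_1^\top\Sigma_v\theta_v=0$, the first feature $e_1^\top x$ is
independent of $y$ under $P_v$. The label $y$ is uniform because
$F(-u)=1-F(u)$. So $(e_1^\top x,y)$ has the same law under $P_v$ and $P_0$.

The likelihood ratio $Q_v:=dP_v/dP_0$ is a function of
$(e_1^\top x,v^\top x,y)$, and we have just shown that
$\E_0[Q_v\mid e_1^\top x,y]=1$. Let $f_v$ be the density of $N(0,\Sigma_v)$ with
respect to $N(0,I)$. Then $\E_0f_v^2=1/(1-\delta^2)$. The probability measure
proportional to $f_v^2\,dN(0,I)$ is centered Gaussian, with inverse covariance
$2\Sigma_v^{-1}-I\succeq I/2$. As $|2F(u)-1|\le|u|$,
\[
\E_0Q_v^2=\E_0\Big[f_v(x)^2\big(1+(2F(x^\top\theta_v)-1)^2\big)\Big]
\le1+C\delta^2 .
\]
Gebelein's inequality \cite{Geb41} says that the correlation between functions of
two jointly Gaussian variables is at most the correlation between the variables,
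in absolute value. We apply it to $v^\top x$ and $v'^\top x$ conditionally on
$(e_1^\top x,y)$, and then use the Cauchy--Schwarz inequality. This gives
\[
0\le\E_0[Q_vQ_{v'}]\le1+C\delta^2|v^\top v'|.
\]

Let $\overline P$ be the average of $P_v^n$ over a uniformly random unit
$v\perp e_1$. For independent $v$ and $v'$,
\[
\E_0\Big(\frac{d\overline P}{dP_0^n}\Big)^2
\le\E\exp\big(Cn\delta^2|v^\top v'|\big)
\le2\exp\Big(\frac{C^2n^2\delta^4}{2(d-1)}\Big).
\]
This is at most $3$ if $\delta^4$ is a small constant times $\min\{1,d/n^2\}$. Let
$E$ be the event that $\hth_1\le-\delta^2/2$. Then
$\overline P(E)\le\sqrt{3P_0^n(E)}$, so either $P_0^n(E)\ge1/12$ or
$\overline P(E)\le1/2$. In both cases, the mean squared error is at least
$\delta^4/48$ under one of our distributions.
\end{proof}

\section{The polynomial-time algorithm}\label{sec:alg}

Written out, \eqref{est} has $n^{\Theta(\log n)}$ terms. Color coding
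\cite{AYZ95,HS17} approximates it in polynomial time. We consider estimating
functions $\psi(\theta,(x,y))=x\,h(x^\top\theta,y)$, which include all of our
applications. We count arithmetic operations on real numbers, and take the first
$N$ Taylor coefficients of $h(\cdot,y_i)$ at $0$ as given. In binary regression,
these form two fixed sequences.

\begin{theorem}\label{thm:time}
Under the assumptions of Theorem~\ref{thm:main}, a randomized algorithm with
$n^C$ operations returns a vector $\widetilde\theta$ such that
$\E[\widetilde\theta\mid Z_1,\dots,Z_n]=\hth$ and
$\E|\widetilde\theta-\hth|^2\le n^{-4}$. Consequently, Theorems~\ref{thm:main}
and~\ref{thm:binary} hold for $\widetilde\theta$, after adjusting the constants.
\end{theorem}
\begin{proof}
Let $P_k(y)=A_k(y,\dots,y)$ be the homogeneous part of $p_N$ of degree $k$. We
have $P_0=0$, and we approximate each $U[P_k]$ with $1\le k\le N$ separately.
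Choose a uniformly random coloring $\chi:\{1,\dots,n\}\to\{1,\dots,k\}$. Call a
$k$-tuple \emph{colorful} if its entries have distinct colors, and set
\[
V_k:=\frac{k^k}{k!}\cdot\frac1{(n)_k}\sum_{(i_1,\dots,i_k)\text{ colorful}}
A_k(Y_{i_1},\dots,Y_{i_k}).
\]
A tuple of distinct indices is colorful with probability $k!/k^k$. So the mean of
$V_k$ over $\chi$ is $U[P_k]$.

\noindent{\bf Computing $V_k$.} The sum over colorful tuples is the coefficient of
$t_1\cdots t_k$ in $p_N(H)$, where
$H(\theta):=\sum_it_{\chi(i)}\,x_i\,h(x_i^\top\theta,y_i)$. We work in the ring
\[
\R[s,t_1,\dots,t_k]\big/(s^{N+1},t_1^2,\dots,t_k^2),
\]
which has dimension $(N+1)2^k$. Replace $h$ by its Taylor polynomial of degree
$N-1$, and iterate \eqref{series} $N$ times from $\vartheta=0$. Each iteration
fixes one more power of $s$. Adding the coefficients of $s^jt_1\cdots t_k$ over
$j\le N$ gives the required sum. This takes $nd\,C^N$ operations.

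\noindent{\bf The second moment of $V_k$.} We first bound $P_k$. Suppose that
$\|H\|\le1$ and $|\tau|\le r/4$. Then $\theta\mapsto\tau(\theta-H(\theta))$ maps
the complex ball $|\theta|\le r$ into itself and is $\frac12$-Lipschitz there. Its
fixed point is holomorphic in $\tau$. Hence the solution of \eqref{series} is
holomorphic and bounded by $r$ on a disc $|s|\le c$. This gives $|c_j(H)|\le C^j$
and $|p_N(H)|\le C^N$. By Cauchy's formula and homogeneity,
\begin{equation}\label{eq:crude}
|P_k(H)|\le C^N\|H\|^k\qquad\text{for every bounded holomorphic $H$ on }\Omega_{2r}.
\end{equation}

Let $\zeta_1,\dots,\zeta_k$ be independent uniform signs. The indicator that
$(i_1,\dots,i_k)$ is colorful equals
$\E_\zeta[\zeta_1\cdots\zeta_k\,\zeta_{\chi(i_1)}\cdots\zeta_{\chi(i_k)}]$.
Therefore
\[
V_k=\frac{k^k}{k!}\,\E_\zeta\big[\zeta_1\cdots\zeta_k\,U^\zeta[P_k]\big],
\]
where $U^\zeta$ is the $U$-statistic of the signed jets $\zeta_{\chi(i)}Y_i$. Fix
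$\zeta$, and regard the independent pairs $(Z_i,\chi(i))$ as the sample. The
function $\zeta_{\chi(i)}\psi(\theta,Z_i)$ satisfies (A1) and (A2), so
Section~\ref{sec:gauss} applies to it. Denote its mean by $G'$ and its
perturbation by $\Xi'$. Lemma~\ref{lem:transfer}, applied to each coordinate, and
\eqref{eq:crude} give
\[
\E\big|U^\zeta[P_k]\big|^2\le2\,\E\big|P_k(G'+\Xi'_g/\sqrt n)\big|^2
\le C^N\,\E\big(K+\|\Xi'_g\|/\sqrt n\big)^{2k}.
\]
By Lemma~\ref{lem:sup} and $d+k\le n$, the right-hand side is at most $C^N$ with a
larger $C$. Since $k^k/k!\le e^k$, Jensen's inequality yields $\E|V_k|^2\le C^N$.

For each $k$, we average $\lceil NC^Nn^4\rceil$ copies of $V_k$ with independent
colorings, and we let $\widetilde\theta$ be the sum of these averages. Then
$\E|\widetilde\theta-\hth|^2\le n^{-4}$. As $N\le C\log n$, the total number of
operations is polynomial in $n$.
\end{proof}

{\bf Conclusions.} Root-$n$ estimation in logistic and probit regression is
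possible with a number of features proportional to the sample size, for every
sub-Gaussian feature distribution with a well-conditioned second moment matrix.
This order of the dimension is optimal. We do not determine the best ratio $d/n$.
The exponent in our running time is a very large function of $\kappa$ and $\eta$,
so the algorithm is not a practical one. Finally, Theorem~\ref{thm:binary} uses
\eqref{model} to remove the poles of the likelihood equation. It does not cover
the minimizer of the logistic loss under misspecification, which remains open.

\end{document}
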